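# Plateaus and derivatives of the kernel estimate of the conditional $L_1$-median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu(x)$ be the $L_1$-median of a response in $R^d$ given a covariate $x\in R^s$, and let $\mu_n$ be its kernel estimate. We determine how many derivatives of $\mu_n$ converge. The norm is smooth and strictly convex, the kernel is smooth with compact support, the law is smooth with positive density near the graph of $\mu$, and $D\mu$ has maximal rank. The observations are i.i.d., or rapidly $\beta$-mixing without local clustering. For $k\ge1$ and bandwidths $n^{-\gamma}$, $0<\gamma<1/(s+2k)$, we prove that $\mu_n\to\mu$ in probability in $C^k$ on a ball if and only if $k<d-s$. If $d=s+1$, the number of observations through which $\mu_n$ passes is asymptotically Poisson, and each creates a plateau and a corner. If $k\ge d-s\ge2$, the normalized maximal error on the $k$-th derivative has a Fréchet limit. The Poisson law, and the Fréchet law for $k=d-s$, do not depend on the kernel, the bandwidth or the law of the covariate.

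*AMS subject classification.* Primary 62G08; secondary 62G20, 60G70.

*Keywords:* Conditional $L_1$-median, derivative estimation, Poisson approximation, dependent observations.

## 1. Introduction

The kernel estimate of a univariate conditional median is a step function. For a multivariate response, Berlinet, Cadre and Gannoun (2001a, 2001b) showed, first for independent and then for dependent data, that the kernel estimate of the conditional $L_1$-median is eventually continuous and uniformly consistent. Later work deals with asymptotic normality (Cheng and De Gooijer (2007)), recursive versions (Cardot et al (2012)) and functional covariates (Chaouch and Laïb (2013)). Derivatives of robust regression functions are usually estimated by other means, namely the coefficients of a local polynomial fit (Kong et al (2010)). Here we ask how smooth the estimate itself is, and whether its derivatives converge.

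The obstacle is that a weighted $L_1$-median can coincide with an observation and stay there when the weights move (see the optimality criterion in Kuhn (1973)). The closest result known to us has no covariate: for $n$ uniform points in a disc, Drezner and Simchi-Levi (1992) found that this coincidence has probability about $1/n$. We show that, when a covariate varies, such coincidences and near misses put an exact dimensional limit on the number of consistent derivatives, however smooth the model is. To our knowledge the results are new even for i.i.d. observations.

## 2. Definitions, notation and main results

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $R^s\times R^d$, $d\ge2$. Let $f$ be the density of $Z_0$, let $f_X(x)=\int f(x,y)dy$, and put $f(y|x)=f(x,y)/f_X(x)$. The norm $\|.\|$ on $R^d$ is strictly convex and $C^\infty$ outside $0$, with gradient $U$ and dual norm $\|.\|_*$. Euclidean norms and the associated operator norms are written $|.|$. The conditional $L_1$-median
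$$\mu(x)=\arg\min_a\int(\|y-a\|-\|y\|)f(y|x)\,dy$$
is unique (Kemperman (1987, Theorem 2.17)). It is the zero of
$$G(x,a)=\int U(a-y)f(x,y)\,dy .$$
Given a kernel $K$ and a bandwidth $h$, put $N=nh^s$ and $K_i(x)=K((x-X_i)/h)$. The estimate $\mu_n(x)$ is any minimizer of
$$\varphi_n(a,x)=N^{-1}\sum_{i=1}^nK_i(x)\|a-Y_i\| .$$

Throughout, $\mathcal C\subset R^s$ is a finite disjoint union of compact convex sets of the same dimension $q\ge1$, and
$$m=d-q.$$
The main case is a ball, with $q=s$. Derivatives and integrals on $\mathcal C$ are taken along the affine hull of each piece. We write $\|.\|_{C^k}$ for the $C^k$ norm on $\mathcal C$, taken to be infinite for a function which is not $k$ times differentiable.

We shall use the following hypotheses.

**(H1)** $f_X$ is positive and bounded near $\mathcal C$. The graph of $\mu$ over $\mathcal C$ lies in an open set $O$ on which $f$ is positive and both $f$ and $G$ are $C^\infty$.

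**(H2)** $K$ is a $C^\infty$ probability density vanishing for $|u|\ge1$, and $h=n^{-\gamma}$ with $\gamma>0$.

**(H3)** The total variation distance $\beta(t)$ between the law of $((Z_i)_{i\le0},(Z_i)_{i\ge t})$ and the product of its two marginals is $O(t^{-p})$ for every $p$.

**(H4)** There are $C,\theta>0$ such that, for almost every $z\in O$,
$$P(|X_j-X_0|\le t\mid Z_0=z)\le Ct^\theta\qquad(j\neq0,\ t>0).$$
For $j\ge1$, $Y_j$ has a conditional density given $(Z_0,X_j)$, which is at most $C$ when $Z_0,Z_j\in O$.

**(H5)** $D\mu$ has rank $q$ on $\mathcal C$.

**Comments on hypotheses**

Under (H1), the matrix $\partial_aG=\int DU(a-y)f(x,y)dy$ is positive definite on $O$, since a norm is not affine on any line. Hence $\mu$ is $C^\infty$ near $\mathcal C$. We put
$$A(x)=\partial_aG(x,\mu(x)),\qquad H(x)=A(x)/f_X(x).$$
The matrix $H(x)$ depends only on the conditional law of $Y$ given $X=x$.

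Berlinet et al (2001b) use a positive kernel and strong mixing. We use a compactly supported kernel and absolute regularity (see Doukhan (1994)), and our limits hold in probability or in law.

After shrinking $O$, (H3) and (H4) are automatic for i.i.d. data. Condition (H4) also holds in one-step prediction, where $Y_i=X_{i+1}$, if $(X_i)$ is a Markov chain with bounded transition density and $\mu$ has no fixed point in $\mathcal C$.

Under (H5) with $m\ge1$, we put $J=\det(D\mu^TD\mu)^{1/2}$. We denote by $\nu(x)$ a $d\times m$ matrix, smooth in $x$, whose columns are an orthonormal basis of the orthogonal complement of the range of $D\mu(x)$.

We can now state the results.

**Theorem 1.** *Assume (H1)–(H3). Let $k\ge1$ and $\gamma<1/(s+2k)$.*

*i) If $k<d-q$, then, with probability tending to 1, $\mu_n$ is unique and $C^\infty$ on $\mathcal C$. Moreover $\|\mu_n-\mu\|_{C^k}\to0$ in probability.*

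*ii) If $k\ge d-q$, (H4) holds, and $D\mu$ has rank at least $\min(q,d-1)$ at some point of $\mathcal C$, then $\|\mu_n-\mu\|_{C^k}$ does not tend to 0 in probability.*

*iii) If in addition to the conditions of ii) we have $q\ge d$, then, with probability tending to 1, $\mu_n$ is not differentiable at some point of $\mathcal C$.*

Let $M_n$ be the number of indices $i\le n$ such that $\mu_n(x)=Y_i$ for some $x\in\mathcal C$ with $K_i(x)>0$.

**Theorem 2.** *Assume (H1)–(H5), $m=1$ and $\gamma<1/(s+2)$. Then $M_n$ converges in law to the Poisson distribution with mean*
$$\lambda=2\int_{\mathcal C}f(\mu(x)|x)\,\|H(x)^{-1}\nu(x)\|\,J(x)\,dx .$$
*With probability tending to 1, each of these $M_n$ observations is the value of $\mu_n$ on a nonempty relatively open subset of $\mathcal C$, and $\mu_n$ is $C^\infty$ on $\mathcal C$ if $M_n=0$ and not differentiable otherwise. Thus the probability that $\mu_n$ is differentiable on $\mathcal C$ tends to $e^{-\lambda}$.*

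For $w\in R^d\setminus\{0\}$ and $v\in R^m\setminus\{0\}$, define a $k$-linear map on $R^q$ and a number by
$$T_k(x,w)=A(x)^{-1}D^kU(w)[D\mu(x)\,\cdot\,,\dots,D\mu(x)\,\cdot\,],$$
$$L_k(x,v)=\sup_{t\in R^q}|T_k(x,\nu(x)v+D\mu(x)t)| .$$
Both are homogeneous of degree $-k$ in their second argument. Also $L_k>0$, because $t\mapsto U(\nu v+D\mu\,t)$ is bounded and nonconstant, hence not a polynomial.

**Theorem 3.** *Assume (H1)–(H5), $m\ge2$ and $\gamma<1/(s+2m)$. Then $\mu_n$ is $C^\infty$ on $\mathcal C$ with probability tending to 1. For every $k\ge m$ and $z>0$,*
$$P\Big(N^{1-k/m}\sup_{\mathcal C}|D^k\mu_n-D^k\mu|\le z\Big)\to\exp(-c_kz^{-m/k}),$$
*where*
$$c_k=\frac1m\int K(u)^{m/k}du\ \int_{\mathcal C}f(x,\mu(x))J(x)\int_{S^{m-1}}L_k(x,e)^{m/k}\,de\,dx\ \in(0,\infty).$$

For $k=m$ there is no normalization, and $K$ and $f_X$ cancel from $c_m$.

As an example, take $s=1$, the Euclidean norm, and conditional laws $\mathcal N(\mu(x),\sigma^2I_d)$. For $d=2$ we get $\lambda=(2/\pi)^{3/2}\sigma^{-1}\int_{\mathcal C}|\mu'|$. The limiting mean number of plateaus is thus proportional to the length of the regression curve. For $d=3$ the velocity is estimated uniformly but the acceleration is not, and $c_2=\frac38\sigma^{-2}\int_{\mathcal C}|\mu'|^3$.

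The proofs rest on four lemmas. We round off the corner of the norm, in the manner of Huber (1964), and then study the few observations for which this makes a difference.

Fix an integer $\kappa$ with $1\le\kappa\le d-1$ and $\gamma<1/(s+2\kappa)$. We may suppose $\theta\le1$, and we put $\theta=1$ when (H4) is not assumed. Since $Nh^{2\kappa}$ is a positive power of $n$, we can choose $\varepsilon\in(0,1)$ so small that
$$\rho:=N^{-(1-\varepsilon)/\kappa}\le h^2,\qquad N^{5\varepsilon}\le h^{-\theta}.\tag{1}$$
Put $\eta=N^{-\varepsilon/4}$ and $\rho_p=\rho^{-(p-\kappa)_+}$. The letters $c,C$ denote positive constants, and $n$ is always large. A sequence is *negligible* if it is $O(n^{-p})$ for all $p$. By (H3) there are integers $\ell=n^{o(1)}$, $\ell\to\infty$, with $\beta(\ell)$ negligible.

We often use the following *decoupling*. Take one or two intervals of indices, more than $\ell$ apart, and let $I$ be the set of indices within distance $\ell$ of them. Up to a negligible error in total variation, the corresponding blocks of observations and the family $(Z_j)_{j\le n,\,j\notin I}$ are independent. This follows by applying the definition of $\beta$ at each gap.

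Let $\mathcal C^+$ be the closed $\delta_0$-neighbourhood of $\mathcal C$, taken in the affine hull of each piece, and let
$$V=\{(x,a):x\in\mathcal C^+,\ |a-\mu(x)|\le\delta_0\}.$$
We take $\delta_0$ so small that the pieces remain disjoint, $V\subset O$, and the hypotheses in force hold on $\mathcal C^+$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ near $0$ and $\chi(\|w\|)=1$ for $|w|\ge1$. Then $U_\rho(w)=\chi(\|w\|/\rho)U(w)$ is the gradient of a smooth convex function $\|w\|_\rho$ which equals $\|w\|$ for $|w|\ge\rho$. We have $U_\rho(w)=0$ for $|w|\le c\rho$, and $|D^lU_\rho(w)|\le C_l(\rho\vee|w|)^{-l}$. For $I\subset\{1,\dots,n\}$ put
$$\Phi^I(x,a)=N^{-1}\sum_{j\le n,\ j\notin I}K_j(x)\|a-Y_j\|_\rho,\qquad G_n^I=\partial_a\Phi^I .$$
The superscript is omitted if $I$ is empty and is written $i$ if $I=\{i\}$. Fix $p_0\ge\kappa$, and let $\Omega^I$ be the event
$$\sup_V|D^p(G_n^I-G)|\le\eta\rho_p,\qquad0\le p\le p_0.\tag{2}$$

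**Lemma 4.** *Assume (H1)–(H3). The event $\Omega_0=\bigcap_{|I|\le8\ell}\Omega^I$ has a complement of negligible probability. On $\Omega^I$, the function $\Phi^I(x,.)$ has a unique minimizer $g^I(x)$, which is $C^\infty$ on $\mathcal C^+$ and satisfies*
$$|D^p(g^I-\mu)|\le C\eta\quad(p\le\kappa),\qquad|D^pg^I|\le C\rho_p\quad(p\le p_0).\tag{3}$$
*On $\Omega_0$, for $|I|\le8\ell$, we have $|g^I-g|\le C|I|/N=o(\rho)$.*

**Proof.** *Step 1. The estimates (2).* The mean of $G_n(x,a)$ is $\int K(u)G_\rho(x-hu,a)du$, where
$$G_\rho(x,a)-G(x,a)=\int_{|w|\le\rho}(U_\rho-U)(w)f(x,a-w)\,dw .$$
Every derivative of the bias is therefore $O(h+\rho^d)=o(\eta)$.

Consider a partial derivative of order $j$ in $x$ and $l$ in $a$, with $j+l=p$. Each summand of this derivative of $G_n$ is bounded by
$$CN^{-1}h^{-j}\rho^{-l}\le CN^{-\varepsilon}\rho^{\kappa-p}\le CN^{-\varepsilon}\rho_p.\tag{4}$$
Since $\kappa<d$, we have $\int(\rho\vee|a-y|)^{-2l}f(x',y)dy\le C\rho^{-(2l-\kappa)_+}$ for $|x'-x|\le h$. By (1), the second moments of the summands add up to at most
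$$CN^{-1}h^{-2j}\rho^{-(2l-\kappa)_+}\le CN^{-\varepsilon}\rho^{\min(\kappa-j,\,2\kappa-j-2l)}\le CN^{-\varepsilon}\rho_p^2 .$$

Split the indices into residue classes modulo $\ell$. Each class is i.i.d. up to an error $n\beta(\ell)$ in total variation. By Bernstein's inequality, the centred sum over a class exceeds $c\eta\rho_p/\ell$ with probability at most $C\exp(-c'N^{\varepsilon/2}/\ell^2)+n\beta(\ell)$, which is negligible. The Lipschitz constants involved are bounded by a power of $n$. A net of polynomial size thus gives (2) for $I=\emptyset$, with $\eta/2$ in place of $\eta$. By (4), deleting $8\ell$ terms costs $o(\eta\rho_p)$.

*Step 2. The minimizers.* On $\Omega^I$, the convex function $\Phi^I(x,.)$ is uniformly strongly convex on $\{|a-\mu(x)|\le\delta_0\}$, and its gradient at $\mu(x)$ is $O(\eta)$. It therefore has a unique minimizer, within $C\eta$ of $\mu(x)$. This minimizer is smooth by the implicit function theorem. The bound on $g^I-g$ follows from $|G^I_n-G_n|\le C|I|/N$.

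Differentiating $G_n^I(x,g^I(x))=0$ expresses $D^pg^I$ as a smooth function of the derivatives of $G_n^I$ of order at most $p$. This gives the first part of (3). The second follows by induction. Indeed, each term in the chain rule is bounded by $C\rho_j\rho_{p_1}\cdots\rho_{p_j}$ with $p_i\ge1$ and $\sum p_i=p$, and
$$(j-\kappa)_++\sum_i(p_i-\kappa)_+\le(p-\kappa)_+.\qquad\square$$

We put $g^I=\mu$ outside $\Omega^I$. Then $g^I$ depends only on $(Z_j)_{j\notin I}$, and is always within $C\eta$ of $\mu$ in $C^1(\mathcal C^+)$.

Call an index $i\le n$ *close* if $|x-X_i|\le2h$ and $|g(x)-Y_i|\le2\rho$ for some $x\in\mathcal C^+$. Let $S$ be the number of close indices, and let $I_i=\{j\in\{1,\dots,n\}:|j-i|\le\ell\}$. Let $\Omega_1$ be the part of $\Omega_0$ on which

(a) two distinct close indices differ by more than $2\ell$;

(b) if $i,i'$ are close, possibly equal, and $j\in I_{i'}\setminus\{i\}$, then $|X_j-X_i|>4h$.

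**Lemma 5.** *Assume (H1)–(H3) and $m\ge1$. Then $ES\le CN\rho^m+o(1)$. If also $\kappa=m$ and (H4) holds, then $P(\Omega_1)\to1$ and $E[S1_{\Omega_1^c}]\to0$.*

**Proof.** Define the tube
$$\mathcal T^I=\{(x',y):\ |x-x'|\le2h,\ |g^I(x)-y|\le3\rho\ \text{ for some }x\in\mathcal C^+\}.$$
On $\Omega_0$, a close index $i$ satisfies $Z_i\in\mathcal T^I$ whenever $|I|\le8\ell$. Since $g^I$ is Lipschitz, each section of $\mathcal T^I$ at fixed $x'$ is covered by $C(h/\rho)^q$ balls of radius $C\rho$. It therefore has volume at most $Ch^q\rho^m$. The section is empty unless $x'$ lies in a set of volume $Ch^{s-q}$.

Put $\alpha=h^s\rho^m$. Decoupling gives the following bounds, in which negligible errors are absorbed:
$$\begin{aligned}
&P(i\text{ close})\le C\alpha,\\
&P(i,i'\text{ close})\le C\alpha h^q\rho^m&&(0<i'-i\le2\ell),\\
&P(i\text{ close},\ |X_j-X_i|\le4h)\le C\alpha h^\theta&&(j\ne i),\\
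&P(i,i'\text{ close})\le C\alpha^2&&(|i-i'|>2\ell),\\
&P(i,i'\text{ close},\ |X_j-X_i|\le4h)\le C\alpha^2h^q&&(|i-i'|>2\ell,\ j\in I_{i'}).
\end{aligned}\tag{5}$$
The first uses the block $\{i\}$, and does not need (H4). The second uses the block $[i,i']$ and the second part of (H4). The third uses the block joining $i$ to $j$ and the first part of (H4) if $|i-j|\le\ell$, and the blocks $\{i\},\{j\}$ otherwise. The last two use the blocks $\{i\}$ and $I_{i'}$. In the last one, $Z_i$ must fall in the part of the tube above a given ball of radius $4h$, which has volume at most $C\alpha h^q$.

The first bound gives the estimate of $ES$. If $\kappa=m$, then $n\alpha=N^\varepsilon$. Summing (5) and using (1), we get
$$ES^2\le CN^{2\varepsilon},\qquad P(\Omega_1^c)\le C\ell N^{2\varepsilon}h^\theta\le C\ell N^{-3\varepsilon}.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

Suppose now that $\kappa=m$ and (H5) holds, and put $r=N^{-1/m}=o(\rho)$. For $\xi\in\mathcal C^+$, $u\in R^s$ with $|u|\le2$, and $v\in R^m$, define
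$$\Theta_g(\xi,u,v)=\big(\xi-hu,\ g(\xi)-r\nu(\xi)v\big).$$
We call $(\xi,u,v)$ a *mark* of $i$ if $Z_i=\Theta_g(\xi,u,v)$. Only bounded sets of marks will be used. Let $W(B)$ be the number of indices with a mark in $B$, and let
$$\Lambda(B)=\int_Bf(\xi,\mu(\xi))J(\xi)\,d\xi\,du\,dv .$$

**Lemma 6.** *Assume (H1)–(H5) and $\kappa=m\ge1$. For every bounded Borel set $B$ of marks, $W(B)$ converges in law to the Poisson distribution with mean $\Lambda(B)$.*

**Proof.** We verify asymptotically the identity which characterizes the Poisson law, following the method of Chen (1975).

*Step 1. A deterministic surface.* Let $\bar g$ be a deterministic smooth map within $C\eta$ of $\mu$ in $C^1$. Then $\Theta_{\bar g}$ is injective for bounded $v$. Indeed, equality of two images gives $|\xi-\xi'|\le4h$ and
$$\bar g(\xi)-\bar g(\xi')=r\nu(\xi)v-r\nu(\xi')v'.$$
Multiplying by $D\mu(\xi)^T$ yields $c|\xi-\xi'|\le Cr|\xi-\xi'|$. Hence $\xi=\xi'$, and then $u=u'$ and $v=v'$. The Jacobian of $\Theta_{\bar g}$ has absolute value $h^sr^m(J(\xi)+o(1))$, and $h^sr^m=1/n$. Thus, uniformly in $\bar g$,
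$$nP(Z_0\in\Theta_{\bar g}(B))\to\Lambda(B).\tag{6}$$

*Step 2. Deleting a block.* Write $W=W(B)$. Let $\zeta_i$ be the indicator of $Z_i\in\Theta_{g^{I_i}}(B)$, and let $W_i$ count the $j\notin I_i$ with $Z_j\in\Theta_{g^{I_i}}(B)$. On $\Omega_0$, every index counted by $W$, $W_i$ or $\zeta_i$ is close.

We claim that, on $\Omega_1$, for every bounded function $\psi$,
$$W\psi(W)=\sum_i\zeta_i\,\psi(1+W_i).\tag{7}$$
Suppose that $Z_i=\Theta_{\bar g}(\xi,u,v)$ with $(\xi,u,v)\in B$, where $\bar g$ is either $g$ or $g^{I_i}$. By (b), $K_j(\xi)=0$ for $j\in I_i\setminus\{i\}$. Also $U_\rho(\bar g(\xi)-Y_i)=0$, since $r=o(\rho)$. So $G_n$ and $G_n^{I_i}$ both vanish at $(\xi,\bar g(\xi))$, and $g(\xi)=g^{I_i}(\xi)$. Hence $\zeta_i=1$ exactly when $i$ is counted in $W$.

In that case, by (a), no other index of $I_i$ is counted in $W$. By (b), the weights of all indices of $I_i$ vanish within distance $2h$ of $X_j$, for every close $j\notin I_i$. The maps $g$ and $g^{I_i}$ agree there, so $W=1+W_i$. This proves (7).

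On $\Omega_0$, the event $W_i\ne W$ requires a close index $j$ such that either $j\in I_i$, or $|X_{j'}-X_j|\le4h$ for some $j'\in I_i\setminus\{j\}$. By (5), uniformly in $i$,
$$P(W_i\ne W)\le C\ell\alpha+Cn\ell\alpha h^\theta+o(1)\to0.\tag{8}$$

*Step 3. Conclusion.* Both sides of (7) are at most $S\sup|\psi|$ in absolute value on $\Omega_0$, and at most $n\sup|\psi|$ everywhere. By Lemmas 4 and 5, their expectations differ by $o(1)$. Now $g^{I_i}$ and $W_i$ depend only on $(Z_j)_{j\notin I_i}$. Decoupling, (6) and (8) give
$$E[W\psi(W)]=\frac{\Lambda(B)}n\sum_iE\psi(1+W_i)+o(1)=\Lambda(B)E\psi(1+W)+o(1).$$
Taking $\psi=1$ gives tightness. Taking indicators of points shows that any limit law $(\pi_j)$ satisfies $j\pi_j=\Lambda(B)\pi_{j-1}$. $\square$

Say that $i$ is *attached* to $x\in\mathcal C^+$ if $|x-X_i|\le h$ and $|g(x)-Y_i|\le\rho$. Such an index is close. On $\Omega_1$, at most one index is attached to a given $x$.

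**Lemma 7.** *Assume (H1)–(H3).*

*i) On $\Omega_0$, if no index is attached to $x$, then $\mu_n$ is unique and equals $g$ near $x$.*

*ii) On $\Omega_1$, let $i$ be close, $x\in\mathcal C^+$ and $|x-X_i|\le3h$. Then $\mu_n(x)$ is the unique minimizer of*
$$a\mapsto\Phi^i(x,a)+N^{-1}K_i(x)\|a-Y_i\|,\tag{9}$$
*and lies within $C_0/N$ of both $g^i(x)$ and $g(x)$, for a constant $C_0$. If $i$ is attached to $x$ and $\mu_n(x)\ne Y_i$, then $\mu_n$ is $C^\infty$ near $x$.*

*iii) Suppose $\kappa=m$ and (H5). On $\Omega_0$, if $i$ is attached to $x\in\mathcal C$ and $w=(g(x)-Y_i)/r$ is bounded, then $i$ has a mark $(\xi,u,v)$ with $x=\xi+rt$, where $v$ and $t$ are bounded. For any mark and any $x=\xi+rt$ with $v,t$ bounded, we have uniformly*
$$\frac{g(x)-Y_i}r=\nu(\xi)v+D\mu(\xi)t+o(1),\qquad K_i(x)=K(u)+o(1).\tag{10}$$

**Proof.** i) Having no attached index is an open condition on $x$. Under it, $\varphi_n(.,x)=\Phi(x,.)$ near $g(x)$. So $g(x)$ is a strict local minimizer of the convex function $\varphi_n(.,x)$.

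ii) By (b), an index $j\ne i$ with $K_j(x)>0$ is not close, so $|Y_j-g(x)|>2\rho$. Therefore $\varphi_n(.,x)$ equals (9) on the ball of radius $\rho$ around $g(x)$. The function (9) is a $C/N$-Lipschitz convex perturbation of $\Phi^i(x,.)$, which is strongly convex near its minimum. It thus has a unique minimizer, within $C/N=o(\rho)$ of $g^i(x)$ and $g(x)$. By convexity this is also the unique minimizer of $\varphi_n(.,x)$. The last assertion follows from the implicit function theorem, since the Hessian of (9) is positive definite at $\mu_n(x)$.

iii) On bounded sets, the map $t'\mapsto r^{-1}D\mu(x+rt')^T(g(x+rt')-Y_i)$ is within $o(1)$ in $C^1$ of the invertible affine map $t'\mapsto D\mu(x)^T(w+D\mu(x)t')$. It therefore has a bounded zero $t'$, and $\xi=x+rt'$ provides the mark. Formula (10) follows from (3) and $r/h\to0$. $\square$

## 3. Proof of Theorem 2

Take $\kappa=m=1$, so that $r=1/N$, and work on $\Omega_1$.

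*Step 1. When does $\mu_n$ equal an observation?* Let $i$ have a mark $(\xi,u,v)$, and let $x=\xi+rt\in\mathcal C^+$, with $v,t$ bounded. The subdifferential of the norm at $0$ is the dual unit ball. By Lemma 7 ii), $\mu_n(x)=Y_i$ if and only if
$$b(t):=\|F(t)\|_*-K(u+rt/h)\le0,\qquad\text{where } F(t)=-NG_n^i(\xi+rt,Y_i).$$
Since $U_\rho(g(\xi)-Y_i)=0$, we have $g^i(\xi)=g(\xi)=Y_i+r\nu(\xi)v$. Hence (2) gives $F(0)=A\nu v+o(1)$ and $DF=-\partial_xG+o(1)=A\,D\mu+o(1)$, where the coefficients are evaluated at $\xi$. Thus, in $C^1$ on bounded sets,
$$F(t)=F_0(t)+o(1),\qquad F_0(t)=A(\nu v+D\mu\,t).\tag{11}$$
The range of $A\,D\mu$ is the hyperplane orthogonal to $A^{-1}\nu$, and $\langle A\nu v,A^{-1}\nu\rangle=v$. Therefore
$$\min_t\|F_0(t)\|_*=\frac{|v|}{\|A(\xi)^{-1}\nu(\xi)\|}=:\omega(\xi,v).$$

*Step 2. Counting.* For small $\delta>0$, let $\mathcal C_\delta^+$ be the set of points of $\mathcal C^+$ within distance $\delta$ of $\mathcal C$. Let $\mathcal C^-_\delta$ be the set of points of $\mathcal C$ at distance at least $\delta$ from its relative boundary. Put
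$$B^+=\{\xi\in\mathcal C^+_\delta,\ |u|\le1+\delta,\ \omega\le K(u)+\delta\},\qquad B^-=\{\xi\in\mathcal C^-_\delta,\ \omega\le K(u)-\delta\}.$$

Suppose that $\mu_n(x)=Y_i$ for some $x\in\mathcal C$ with $|x-X_i|\le h$. By Lemma 7 i) and ii), $|g(x)-Y_i|\le C_0r$. By Lemma 7 iii) and Step 1, $i$ has a mark in $B^+$.

Conversely, suppose that $i$ has a mark in $B^-$, and let $t_0$ minimize $\|F_0\|_*$. Then $b(t_0)\le-\delta+o(1)$. So $\mu_n=Y_i$ and $K_i>0$ on a neighbourhood of $\xi+rt_0$ in $\mathcal C$.

Thus $W(B^-)\le M_n\le W(B^+)$. As $\delta\to0$, both $\Lambda(B^-)$ and $\Lambda(B^+)$ tend to
$$\int_{\mathcal C}f(\xi,\mu(\xi))J(\xi)\int2K(u)\|A(\xi)^{-1}\nu(\xi)\|\,du\,d\xi=\lambda .$$
Lemma 6 gives the Poisson limit. Applied to $B^+\setminus B^-$, it also shows that
$$\lim_{\delta\to0}\limsup_nP\big(W(B^+)\ne W(B^-)\big)=0.$$
If $W(B^+)=0$, then $\mu_n$ is $C^\infty$ on $\mathcal C$ by Lemma 7. It remains to show that a mark in $B^-$ produces a corner.

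*Step 3. Corners.* Fix a unit vector $e\in R^q$ and move along the ray $t=t_0+\tau e$, $\tau\ge0$. The function $\tau\mapsto\|F_0(t)\|_*$ is convex, starts at a value at most $K(u)-\delta$, and grows linearly at infinity. So $b$ has a first zero $\tau_*$ on the ray, with $0<\tau_*\le C$.

At $\tau_*$ the convex function equals $K(u)+o(1)$, so its slope there is at least $c\delta$. The dual of a strictly convex norm is $C^1$ outside $0$. By (11), the derivative of $b$ along the ray at $\tau_*$ is therefore positive.

The optimality condition for (9) gives $\|G_n^i(x,\mu_n(x))\|_*\le K_i(x)/N$. Since $G^i_n(x,.)$ is uniformly Lipschitz on $V$, it follows that
$$|\mu_n(\xi+rt)-Y_i|\ge c\,r\,b(t).$$
Along the ray, $\mu_n$ is thus constant up to $\tau_*$ and then leaves $Y_i$ at least linearly. It is not differentiable at that point. $\square$

## 4. Proof of Theorem 3

Take $\kappa=m$ and $p_0=k+1$, and work on $\Omega_1$. Put
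$$\Delta_n=Nr^k(D^k\mu_n-D^k\mu),$$
and note that $Nr^k=N^{1-k/m}=r^{k-m}$. By (3), both for $k=m$ and for $k>m$,
$$Nr^k\sup_{\mathcal C^+}|D^kg^I-D^k\mu|\to0\qquad(|I|\le1).\tag{12}$$
Hence $\Delta_n=o(1)$ uniformly over the points to which no index is attached.

*Step 1. Expansion near an observation.* Fix $\delta>0$. Let $i$ be attached to $x\in\mathcal C$, and suppose that $w=(g(x)-Y_i)/r$ satisfies $|w|\ge\delta$. We prove that $\mu_n$ is smooth near $x$ and that, uniformly,
$$\Delta_n(x)=-K_i(x)T_k(x,w)+o(1).\tag{13}$$

Put $\tau=r|w|\le\rho$, $e=w/|w|$ and $x_t=x+\tau t$. We restrict $t$ to a fixed small ball on which $|D\mu(x)t|\le1/2$. Since $m\ge2$, we have $N\tau\to\infty$. By Lemma 7 ii), the function $b_n(t)=N(\mu_n-g^i)(x_t)$ is bounded by $C_0$. In particular $\mu_n(x_t)\ne Y_i$, so $\mu_n$ is smooth near $x$, and $b_n(t)$ is a zero of
$$F_n(t,b)=NG_n^i\Big(x_t,g^i(x_t)+\frac bN\Big)+K_i(x_t)\,U\Big(\frac{g^i(x_t)-Y_i}\tau+\frac b{N\tau}\Big).$$
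We claim that, in $C^k$ jointly in $t$ and $|b|\le C_0+1$,
$$F_n(t,b)=A(x)b+K_i(x)U(e+D\mu(x)t)+o(1).\tag{14}$$

By (3) and $m\ge2$, the derivatives of $t\mapsto g^i(x_t)$ of order $2\le p\le k$ are $O(\tau^p\rho^{2-p})=O(\tau^2)$. Also $|g^i-g|\le C/N=o(\tau)$. So the argument of $U$ is $e+D\mu(x)t+o(1)$ in $C^k$. Since $\tau/h\to0$, we have $K_i(x_t)=K_i(x)+o(1)$ in $C^k$. This deals with the second term of $F_n$.

The first term equals
$$\Big(\int_0^1\partial_aG_n^i\big(x_t,g^i(x_t)+yb/N\big)\,dy\Big)b .$$
By (2), the matrix in parentheses is $A(x)+o(1)$. The derivatives of positive order of the inner map, with respect to $(t,b)$, are $O(\tau)$. For $1\le j\le k$, the $j$-th derivatives of $\partial_aG^i_n$ are $O(\rho_{j+1})=O(\rho^{1-j})$. Each derivative of the matrix of order between $1$ and $k$ is thus a finite sum of terms $O(\tau^j\rho^{1-j})=O(\rho)$. This proves (14).

Implicit differentiation of $F_n(t,b_n(t))=0$ now gives $D^kb_n(0)=-K_i(x)T_k(x,e)+o(1)$. Moreover
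$$Nr^kD^k(\mu_n-g^i)(x)=|w|^{-k}D^kb_n(0).$$
Together with (12) and the homogeneity of $T_k$, this yields (13).

*Step 2. The maximum.* Fix $z>0$ and a small $\delta<z/2$. By Lemma 6, the probability that some mark has $|v|\le2\delta$ has upper limit $O(\delta^m)$. Suppose that there is no such mark. The two terms $\nu v$ and $D\mu\,t$ in (10) are orthogonal, so Lemma 7 iii) shows that $|w|\ge\delta$ whenever an index is attached to a point of $\mathcal C$. Then $\mu_n$ is $C^\infty$ on $\mathcal C$ and (13) applies. Since $\delta$ is arbitrary, the first assertion of the theorem follows.

With $\mathcal C^\pm_\delta$ as in Section 3, consider the bounded sets
$$B^\pm=\{\xi\in\mathcal C^\pm_\delta,\ v\ne0,\ K(u)L_k(\xi,v)>z\mp\delta\}.$$

If $|\Delta_n(x)|>z$ for some $x\in\mathcal C$, then some $i$ is attached to $x$. By (13), the corresponding $w$ is bounded. By (10) and (13), $i$ has a mark in $B^+$.

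Conversely, suppose that $i$ has a mark in $B^-$. Since $|v|>2\delta$, $K(u)$ is bounded below, and so $|u|$ stays away from $1$. The supremum defining $L_k(\xi,v)$ is attained at a bounded $t$. Then $x=\xi+rt$ belongs to $\mathcal C$, the index $i$ is attached to $x$, and $|\Delta_n(x)|>z$ by (10) and (13).

By Lemma 6, all limit points of $P(\sup_{\mathcal C}|\Delta_n|\le z)$ lie between $e^{-\Lambda(B^+)}-O(\delta^m)$ and $e^{-\Lambda(B^-)}+O(\delta^m)$. In polar coordinates, the set $\{v:K(u)L_k(\xi,v)>z\}$ has volume
$$\frac1m\int_{S^{m-1}}\Big(\frac{K(u)L_k(\xi,e)}z\Big)^{m/k}de .$$
Hence $\Lambda(B^\pm)\to c_kz^{-m/k}$ as $\delta\to0$. $\square$

## 5. Proof of Theorem 1

i) Take $\kappa=k<m$. By Lemma 5 and (1),
$$ES\le CN^\varepsilon\rho^{m-k}+o(1)\to0.$$
With probability tending to 1 there is no close index, and then $\mu_n=g$ on $\mathcal C^+$ by Lemma 7 i). The assertion follows from (3).

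ii) Suppose first that $q\le d-1$. Then (H5) holds on a small $q$-dimensional ball in the relative interior of $\mathcal C$, and $\gamma<1/(s+2m)$ because $m\le k$. If $m=1$, Theorem 2 shows that $\mu_n$ is not differentiable on this ball with a probability tending to $1-e^{-\lambda}>0$. If $m\ge2$, Theorem 3 shows that the maximal error on the $m$-th derivative over this ball has a positive limit in law. In both cases convergence in $C^k$ fails. The case $q\ge d$ follows from iii).

iii) Choose a point in the relative interior of $\mathcal C$ and a subspace of dimension $d-1$ on which $D\mu$ is injective at that point. Since $q>d-1$, a small neighbourhood of the point in $\mathcal C$ contains, for every integer $j$, a family of $j$ disjoint $(d-1)$-dimensional balls parallel to this subspace, with a radius independent of $j$. Theorem 2 applies to their union, with $\lambda\ge cj$. The probability that $\mu_n$ is differentiable on $\mathcal C$ therefore has upper limit at most $e^{-cj}$, and $j$ is arbitrary. $\square$

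## References

Berlinet, A., Cadre, B., Gannoun, A. (2001a). On the conditional $L_1$-median and its estimation. *J. Nonparametr. Statist.*, **13**, 631-645.

Berlinet, A., Cadre, B., Gannoun, A. (2001b). Estimation of conditional $L_1$-median from dependent observations. *Statist. Probab. Lett.*, **55**, 353-358.

Cardot, H., Cénac, P., Zitt, P.-A. (2012). Recursive estimation of the conditional geometric median in Hilbert spaces. *Electron. J. Statist.*, **6**, 2535-2562.

Chaouch, M., Laïb, N. (2013). Nonparametric multivariate $L_1$-median regression estimation with functional covariates. *Electron. J. Statist.*, **7**, 1553-1586.

Chen, L.H.Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.*, **3**, 534-545.

Cheng, Y., De Gooijer, J.G. (2007). On the $u$th geometric conditional quantile. *J. Statist. Plann. Inference*, **137**, 1914-1930.

Doukhan, P. (1994). Mixing: properties and examples. *Lect. Notes in Stat.*, 85, *Springer-Verlag, New York.*

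Drezner, Z., Simchi-Levi, D. (1992). Asymptotic behavior of the Weber location problem on the plane. *Ann. Oper. Res.*, **40**, 163-172.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73-101.

Kemperman, J.H.B. (1987). The median of a finite measure on a Banach space. *Statistical Data Analysis Based on the $L_1$-norm and Related Methods, Y. Dodge* (ed.), *North-Holland, Amsterdam*, 217-230.

Kong, E., Linton, O., Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory*, **26**, 1529-1564.

Kuhn, H.W. (1973). A note on Fermat's problem. *Math. Programming*, **4**, 98-107.
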